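# Reinforcement Learning under Hidden Markov Switching: The Past Is Forgotten If and Only If the Mode Cannot Be Inferred

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a switching non-stationary Markov decision process (SNS-MDP), a hidden exogenous Markov chain selects the MDP that is in force. We determine when such an environment can be replaced by a stationary MDP on short windows of the observed trajectory, uniformly in the number of hidden modes. The answer is a dichotomy that covers, among others, every class of sampled reversible continuous-time chains with a uniform spectral gap. If no agent can confine the mode to a set of vanishing probability, then the window error decays exponentially, for all transition kernels of bounded branching and all policies. Policy iteration and Q-learning on windows are then nearly optimal, and the exponent of the sample complexity is logarithmic in the horizon. Otherwise the window error does not tend to zero, and the exponent is at least linear in the horizon for every algorithm. We also give a criterion, in terms of the hidden chain alone, that separates the two cases.

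## 1 Introduction

Tabular reinforcement learning (RL) is designed for environments whose law does not change. In many applications that law is modulated by a process that the agent neither sees nor controls, such as interference in a wireless network. Amiri and Magnússon [1] formalize this as an SNS-MDP, in which the agent knows neither the hidden chain nor its number of modes. They argue that the mode cannot be inferred, and that one should therefore run standard algorithms on the observed trajectory, where these will behave as in a stationary MDP.

The stationary MDP proposed in [1] is the average of the modes. It is not the right one in general, because the observed state is correlated with the mode (Section 4). A natural repair is to take the last $L$ transitions as the state. This is useful only if $L$ does not grow with the hidden chain. A network of $n$ interfering links has exponentially many modes, and bounds based on the Doeblin coefficient require a window that is exponentially long in $n$.

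We prove that, after this repair, the argument of [1] becomes an equivalence. Our contributions are as follows.

1. We define when the mode is *inferable* and characterize this property in terms of the hidden chain alone (Theorem 1).
2. If the mode is not inferable, we prove that the window error decays exponentially, at a rate independent of the number of modes (Theorem 2). No observability or positivity of the state transitions is needed.
3. We deduce that policy iteration and Q-learning on windows compete with all history-dependent policies, with a sample complexity independent of the number of modes (Theorems 3 and 4).
4. If the mode is inferable, we prove that these window and sample bounds fail (Theorem 5). In particular, no rate of uniform forgetting lies between exponential decay and no decay.

## 2 Related Work

MDPs with hidden modes go back to Choi, Yeung and Zhang [2]. Singh, Jaakkola and Jordan [3] identified the limit of Q-learning under partial observation. Kara and Yüksel [4] bounded the loss of window Q-learning by a filter stability error, and Jordan and Kamgarpour [5] study model-based learning of window policies. Our passage from Theorem 2 to Theorems 3 and 4 follows this line of work.

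Classical exponential stability bounds use Birkhoff or Dobrushin coefficients [6, 7], which degenerate in high dimension. Golowich, Moitra and Rohatgi [8] instead assume observability, which requires at least as many observations as hidden states. Whiteley [9] obtains dimension-free contraction under log-concavity, and Kim and Mehta [10] relate stability to variance decay. In infinite dimension, Tong and van Handel [11] prove qualitative stability for nondegenerate observations, while Rebeschini and van Handel [12] show that ergodicity of the signal does not suffice. Sharan et al. [13] turn a mutual information bound into an average prediction error of order $1/L$, without control.

Two works are closest to ours. Chigansky and van Handel [14] characterize unique ergodicity of the filter for one fixed, uncontrolled model. Leon and Kara [15] study control under exogenous dependent noise. They obtain a window error of order $\sqrt L\,c^{\sqrt L}$, with $c<1$, when the noise kernel has exponentially decaying sensitivity to the past. We give a necessary and sufficient condition that is uniform over models and policies.

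Our converse uses Poisson sampling of an auxiliary variable [16], secret-key generation by hashing [17], and a combination lock [18].

## 3 Notation

We write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$. The $\ell^1$ distance between distributions is $\|\cdot\|_1$, and relative entropy is $\mathrm{KL}$. A *mode chain* is a kernel $q$ on a finite set $\mathcal E$ with a positive stationary law $\pi$. Unless stated otherwise, $(E_k)$ is this chain with $E_0\sim\pi$. Densities on $\mathcal E$ are relative to $\pi$.

## 4 Switching Non-Stationary Markov Decision Processes

An SNS-MDP consists of a mode chain, finite sets $\mathcal S$ and $\mathcal A$, an initial state $S_0$, kernels $p_e(s'|s,a)$ and rewards $r_e(s,a)\in[0,1]$. At time $k$ the agent chooses $A_k$ and earns $R_k=r_{E_k}(S_k,A_k)$. Then $S_{k+1}\sim p_{E_k}(\cdot|S_k,A_k)$ and $E_{k+1}\sim q(\cdot|E_k)$ are drawn independently.

A policy $\mu$ is any randomized function of the history $H_k=(S_0,A_0,\dots,S_k)$. Its value is $v^{\rm SNS,\mu}=\mathbb E\sum_k\gamma^kR_k$, where $\gamma\in[0,1)$. Rewards with finitely many values can be made visible to the policy by including them in the state.

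The model has *branching at most $K$* if, for each $(s,a)$, at most $K$ states $s'$ have $\max_ep_e(s'|s,a)>0$. One can always take $K=|\mathcal S|$.

**Averaging is not exact.** Take $\mathcal S=\mathcal E=\{0,1\}$, one action, $q(e|e)=p_e(e|s)=3/4$, and $r_e(s)=\mathbf 1\{s=e\}$. Then $\Pr[S_k=E_k]=5/8$ for $k\ge1$, whereas the averaged reward is $1/2$. Thus Theorem 1 of [1] fails as stated, because its proof treats $S_1$ and $E_1$ as independent. We use no result from [1].

To express uniformity in the number of modes, we fix a class $\mathcal Q$ of mode chains. An SNS-MDP is *over $\mathcal Q$* if its mode chain belongs to $\mathcal Q$.

**Assumption 1.** There are $\theta<1$ and a positive function $\eta$ such that every chain in $\mathcal Q$ satisfies:

1. $|\mathrm{Cov}(f(E_0),g(E_1))|\le\theta\sqrt{\mathrm{Var}_\pi f\,\mathrm{Var}_\pi g}$ for all $f,g$;
2. $\Pr[E_0\in B,E_1\in F]\ge\eta(v)$ whenever $\pi(B)\ge v>0$ and $\pi(F)\ge1/2$.

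Part 1 says that $q$ has norm at most $\theta$ on centered functions, so it holds at lag $t$ with $\theta^t$. Part 2 is a form of the uniform positivity improving property [19]. For reversible chains in continuous time it follows from part 1.

**Proposition 1.** *For every $g>0$, Assumption 1 holds for the class of unit-time kernels of reversible continuous-time chains with spectral gap at least $g$. It still holds if each kernel is preceded by an arbitrary kernel that preserves $\pi$.*

*Proof.* See Section 11.

### 4.1 Inferring the Latent Mode

**Definition 1.** The class $\mathcal Q$ is *inferable* if there are $K$ and $c>0$ with the following property. For every $v>0$ there are an SNS-MDP over $\mathcal Q$ with branching at most $K$, a policy, a time $k$, and sets $B(H_k)\subseteq\mathcal E$ with
$$\pi(B(H_k))\le v\quad\text{and}\quad\Pr[E_k\in B(H_k)]\ge c.$$

The next property involves neither observations nor control.

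**Definition 2.** The class $\mathcal Q$ has *persistent labels* if there are $D\ge1$ and $c>0$ with the following property. For every $T\ge1$ and $v>0$ there are a chain in $\mathcal Q$ and lists $\Lambda_t(e)\subset\mathbb N$, $0\le t\le T$, such that, for all $t,e,j$,
$$|\Lambda_t(e)|\le D^t,\qquad \pi\{e:j\in\Lambda_t(e)\}\le v,\qquad \Pr\Big[\bigcap_{t=0}^T\Lambda_t(E_t)\ne\emptyset\Big]\ge c.$$

In words, the initial mode has a rare label that can be narrowed down to $D^t$ candidates from the mode $t$ steps later.

**Theorem 1.** *Under Assumption 1, $\mathcal Q$ is inferable if and only if it has persistent labels.*

*Proof.* See Section 12.

## 5 Policy Evaluation in SNS-MDPs

Let $W_k=(S_{k-L},A_{k-L},\dots,S_k)$ for $k\ge L$, and $W_k=H_k$ for $k<L$. For a window $w=(s_0,a_0,\dots,s_l)$ put
$$Z(w)=\mathbb E\prod_{j<l}p_{E_j}(s_{j+1}|s_j,a_j).$$
We consider only windows with $Z(w)>0$. The modes are stationary whatever the agent does, so every policy satisfies
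$$\Pr[W_k=w,A_k=a]\le Z(w).\tag{1}$$

Given weights $g_s:\mathcal E\to[\rho,1]$ with $\rho>0$, define the *window belief*
$$b^g_w(e)\propto\mathbb E\Big[g_{s_0}(E_0)\prod_{j<l}p_{E_j}(s_{j+1}|s_j,a_j)\,\mathbf 1\{E_l=e\}\Big].$$
The weight is omitted when $l<L$. We write $b_w$ when $g\equiv1$ and $\rho=1$. Other weights arise in Q-learning.

The *window MDP* $\mathcal M^g_L$ is the stationary MDP on windows whose rewards and transitions average $r_e$ and $p_e$ under $b^g_w$. For $L=0$ and $g\equiv1$ it is the averaged MDP of [1]. Let $\beta_k$ be the true law of $E_k$ given $H_k$.

**Theorem 2.** *Suppose $\mathcal Q$ satisfies Assumption 1 and is not inferable. For every $K$ there is $\tau=\tau(\mathcal Q,K)\ge2$ such that, for every SNS-MDP over $\mathcal Q$ with branching at most $K$, every policy, all weights $g$, and all $k,L$,*
$$\mathbb E\|\beta_k-b^g_{W_k}\|_1\le\varepsilon_L:=\frac{\tau}{\rho}e^{-L/\tau}.\tag{2}$$
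*If a stationary window policy $\mu$ has transition matrix $\mathbf P^\mu_L$ and reward vector $\mathbf r^\mu_L$ in $\mathcal M^g_L$, then*
$$\big|v^{\rm SNS,\mu}-\big[(\mathbf I-\gamma\mathbf P^\mu_L)^{-1}\mathbf r^\mu_L\big](S_0)\big|\le\frac{\varepsilon_L}{2(1-\gamma)^2}.$$

*Proof.* See Section 13.

The hypothesis contains no rate and only excludes very concentrated beliefs. The conclusion is that the last $L$ transitions determine the whole belief, up to an exponentially small error.

Part 2 of Assumption 1 cannot be dropped, for a reason going back to Kaijser [20]. Let $\mathcal Q$ contain only the lazy walk on $\mathbb Z_6$, so that it is trivially not inferable. An agent that sees the mode once, and afterwards only its residue modulo 3, always knows the previous mode. Its later window beliefs are invariant under $e\mapsto e+3$, so the error is at least 1 for every $L$.

## 6 Policy Iteration in SNS-MDPs

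Call $\mu$ *$\varepsilon$-optimal from time $n$* if the following holds for every $k\ge n$ and every policy $\mu'$: switching from $\mu'$ to $\mu$ at time $k$ lowers $\mathbb E\sum_{j\ge0}\gamma^jR_{k+j}$ by at most $\varepsilon$. For $n=0$ this implies that $v^{\rm SNS,\mu}$ is within $\varepsilon$ of the optimum over all history-dependent policies.

**Theorem 3.** *In the setting of Theorem 2, policy iteration in $\mathcal M^g_L$ terminates with a policy that is $\varepsilon_L/(1-\gamma)^2$-optimal from time $0$ in the SNS-MDP.*

*Proof.* See Section 14.

## 7 Q-learning in SNS-MDPs

The learner now sees one trajectory of states, actions and rewards. We need an exploration condition.

**Assumption 2.** Under uniformly random actions and any fixed sequence of modes, every $t_0$-step transition probability between states is at least $\rho>0$.

The learner acts uniformly at random. Starting from the zero table, for $k\ge L$ it updates
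$$Q(W_k,A_k)\leftarrow(1-\alpha_k)Q(W_k,A_k)+\alpha_k\big(R_k+\gamma\max_aQ(W_{k+1},a)\big),\tag{3}$$
where $1/\alpha_k$ counts the visits to $(W_k,A_k)$ so far. *Q-learning with replay* instead solves the empirical Bellman equation of the recorded window transitions, with value zero at unvisited pairs.

**Theorem 4.** *In the setting of Theorem 2, suppose Assumption 2 holds. Let $\varepsilon,\delta\in(0,1]$ and*
$$L=\Big\lceil\tau\log\frac{2\tau}{\rho\varepsilon(1-\gamma)^2}\Big\rceil.$$

1. *The iterates (3) converge almost surely, and any greedy policy of the limit is $\varepsilon$-optimal from time $L$.*
2. *With probability at least $1-\delta$, the greedy policy of Q-learning with replay is $\varepsilon$-optimal from time $L$, once the trajectory has length*
$$n\ge C_\theta\,\frac{(|\mathcal S||\mathcal A|)^{4L+6}(L+t_0/\rho)}{\rho^2\varepsilon^2\delta^2(1-\gamma)^4}.\tag{4}$$

*Proof.* See Section 15.

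With the other parameters fixed, (4) is polynomial in $1/\varepsilon$ and in the horizon $1/(1-\gamma)$. It does not involve $|\mathcal E|$.

## 8 Impossibility Results for Inferable Modes

**Theorem 5.** *Suppose $\mathcal Q$ satisfies Assumption 1 and is inferable. There are $K$ and $c_0>0$ such that, for every large $T$, there is a family of SNS-MDPs over a single chain in $\mathcal Q$ with the following properties. All members have branching at most $K$, common spaces with $|\mathcal S|\le3T^3$ and $|\mathcal A|\ge2^T$, and discount $\gamma=1-1/T$. They satisfy Assumption 2 with $t_0=|\mathcal S|+1$ and $\rho=1/(8|\mathcal S|^2)$. Moreover:*

1. *For each $L<T$, some member, policy and time have $\mathbb E\|\beta_k-b_{W_k}\|_1\ge c_0$.*
2. *Let any algorithm, which may know $q$, interact for $1\le n\le|\mathcal A|^{T/3}$ steps and output a policy. On some member, with probability at least $c_0$, this policy is not $c_0T$-optimal from time $n$.*

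*Proof.* See Section 16.

For these parameters and fixed $\varepsilon,\delta$, the bound (4) would be $|\mathcal A|^{O(\log T)}$. Theorems 1, 2, 4 and 5 therefore give the dichotomy.

**Corollary 1.** *Under Assumption 1, the following are equivalent.*

- *(a) $\mathcal Q$ is not inferable.*
- *(b) $\mathcal Q$ has no persistent labels.*
- *(c) For every $K$, $\mathbb E\|\beta_k-b_{W_k}\|_1\to0$ as $L\to\infty$, uniformly over times, policies, and models over $\mathcal Q$ with branching at most $K$.*
- *(d) For every $K$, this convergence is exponentially fast.*
- *(e) For every $K$, some algorithm has the guarantee of Theorem 4(2) for some $\tau$.*

## 9 Examples

**Entropy contraction.** Suppose $\mathrm{KL}(\nu q\|\pi)\le(1-\alpha)\mathrm{KL}(\nu\|\pi)$ for all $\nu$ and all chains in $\mathcal Q$, with $\alpha>0$. The mutual information $I_k=I(H_k;E_k)$ satisfies $I_{k+1}\le(1-\alpha)(I_k+\log K)$, so $I_k\le\alpha^{-1}\log K$. Data processing gives
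$$\Pr[E_k\in B(H_k)]\log(1/v)\le I_k+\log2.$$
Hence $\mathcal Q$ is not inferable. Theorems 2–4 thus apply to reversible continuous-time chains with a uniform modified log-Sobolev constant, which also bounds the spectral gap from below [21].

**Many interfering links.** Let the mode consist of any number of independent chains, on any finite sets, with $q_i(e'|e)\ge\alpha\pi_i(e')$ for a fixed $\alpha\in(0,1)$. Then $q$ is a $\pi$-preserving kernel followed by resampling each coordinate with probability $\alpha$. The resampling kernel is covered by Proposition 1 and contracts entropy by the factor $1-\alpha$ [21]. One value of $\tau$ therefore serves all such networks, whatever their size.

**A mobile interferer.** Let the mode be a rate-one random walk on a connected $d$-regular graph, sampled at integer times.

An infinite family of expanders of fixed degree is inferable. Take $\Lambda_t(e)$ to be the ball of radius $2t$ around $e$. By the maximal inequality for averages, with probability at least $1/2$ the walk makes at most $2t$ jumps by time $t$ for every $t$. A spectral gap alone is therefore insufficient.

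Now take a sequence of graphs whose nontrivial normalized eigenvalues have modulus at most $\lambda_n\to0$. Conditioning on the number of jumps gives
$$\Pr[\Lambda_0(E_0)\cap\Lambda_T(E_T)\ne\emptyset]\le e^{-T}+D^T(v+\lambda_n).$$
Since $v\to0$ forces $n\to\infty$, there are no persistent labels. Theorem 2 applies, although entropy does not contract uniformly if $\log|\mathcal E|/\log d\to\infty$.

## 10 Conclusion

Under Assumption 1, hidden switching reduces to a stationary MDP on short windows, uniformly in the number of modes, exactly when the mode cannot be inferred. We have not determined the best dependence of $\tau$ on $K$ for specific classes. Our hard instances also have exponentially many actions in the horizon, and we do not know whether every inferable class has hard instances with few actions.

## 11 Proof of Proposition 1

Part 1 holds with $\theta=e^{-g}$. For part 2 we use a uniform version of the analyticity argument in [22]. Let $(P_t)$ be the semigroup and put $\Phi(t)=\langle\mathbf 1_B,P_t\mathbf 1_F\rangle_\pi$. This function extends holomorphically to $\operatorname{Re}t>0$ with $|\Phi|\le1$. For real $t$ it satisfies $\Phi(t)\ge v/2-e^{-gt}$.

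For $s\in(0,1)$ and $x>0$, let $B'=\{e\in B:P_s\mathbf 1_B(e)\le x\}$. Since $P_s$ is positive semidefinite and fixes constants,
$$\pi(B')^2\le\langle\mathbf 1_{B'},P_s\mathbf 1_{B'}\rangle_\pi\le x\pi(B').$$
Hence $\Phi(1)=\langle P_s\mathbf 1_B,P_{1-s}\mathbf 1_F\rangle_\pi\ge x(\Phi(1-s)-x)$. Optimizing over $x$ gives $\Phi(1)\ge\Phi(1-s)^2/4$.

Suppose $\Phi_n(1)\to0$ along a sequence of chains and sets, with $v$ fixed. By Montel's theorem, a subsequence converges to a holomorphic function. This limit vanishes on $(0,1)$, hence everywhere, which contradicts the lower bound for large $t$.

Finally, a preliminary $\pi$-preserving step is an $L^2$ contraction, so it preserves part 1. It turns $\mathbf 1_B$ into a $[0,1]$-valued function of mean at least $v$. Such a function is at least $v/2$ on a set of measure at least $v/2$, so part 2 holds with $(v/2)\eta(v/2)$. ∎

## 12 Proof of Theorem 1

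A *$K$-observer* sees symbols $O_k\in[K]$. The law of $O_k$ is an arbitrary function of $E_k$ and $Y_k=(O_0,\dots,O_{k-1})$, and then $E_{k+1}\sim q(\cdot|E_k)$.

A deterministic policy in a model with branching at most $K$ is a $K$-observer. Conversely, an observer run for finitely many steps is such a model, with state $Y_k$. Randomized policies are mixtures of deterministic ones, and $\beta_k$ is the same function of $H_k$ for every policy. It therefore suffices to consider observers, here and in the proof of (2).

We use the following consequence of Hoeffding's inequality for Markov chains [23]. Under Assumption 1(1), for any fixed sets $F_k$ and any $x>0$,
$$\Pr\Big[\sum_{k<L}\big(\mathbf 1\{E_k\in F_k\}-\pi(F_k)\big)\ge xL\Big]\le e^{-(1-\theta)x^2L}.\tag{5}$$

The main step shows that tracking the mode with any probability that is not exponentially small already produces labels.

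**Lemma 1.** *Suppose $\mathcal Q$ has no persistent labels. For every $K$ there are $v_0,\delta\in(0,1)$ and $C\ge1$ such that, for every $K$-observer, all sets $B_k(Y_k)$ of measure at most $v_0$, and all $L\ge1$,*
$$\Pr\big[E_k\in B_k(Y_k)\text{ for at least }L/4\text{ times }0\le k<L\big]\le Ce^{-\delta L}.$$

*Proof.* Suppose this fails for some $K$. Put
$$\lambda=100\big(2\log(2K+2)+1\big),\qquad D_0=Ke^\lambda.$$
Given $T$ and $v\in(0,1)$, we construct labels with $D=2001D_0$ and $c=1/1000$. These constants do not depend on $T$ or $v$, so this is a contradiction.

Let $M=D_0^T/v$ and $v_0=1/(100M)$. Choose $\delta>0$ with $\sqrt{T\delta/2}\le0.01$ and $\delta\le10^{-4}(1-\theta)/2$. Since the bound fails for every $C$, there are instances with arbitrarily large $L$ in which the event $\Omega$ of the lemma has probability at least $e^{-\delta L}$. Take one with $L\ge T$ and $e^{-\delta L}\le0.01$.

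Let $\tilde P$ be the law of the trajectory up to time $L+T$, conditioned on $\Omega$. Let $f_j(\cdot|y)$ be the density of $E_j$ given $Y_j=y$ under $\tilde P$, with $f_j=1$ for null $y$. Define
$$i_j=\log f_j(E_j|Y_j),\qquad X_j=\log\frac{\tilde P(E_{j+1}\mid E_0,\dots,E_j,Y_{j+1})}{q(E_{j+1}|E_j)},\qquad d_j=\tilde{\mathbb E}X_j\ge0.$$
The relative entropy of $\tilde P$ from the original law is at most $\delta L$. The chain rule gives
$$\tilde{\mathbb E}i_0+\sum_jd_j\le\delta L.\tag{6}$$
Let $k$ be an independent uniform time in $\{0,\dots,L-1\}$.

*Step 1: information is lost slowly.* By stationarity of $\pi$,
$$\tilde{\mathbb E}e^{i_{j+1}-i_j-X_j}\le\tilde{\mathbb E}\,\frac{\sum_{o,e'}q(e'|E_j)f_{j+1}(e'|Y_jo)}{f_j(E_j|Y_j)}\le K.$$
Also $\tilde{\mathbb E}e^{-X_j}\le1$. Apply the inequality $\mathbb EV_+\le\log(1+\mathbb Ee^V)$ to both exponents. This gives
$$\tilde{\mathbb E}(i_{j+1}-i_j)_+\le\log(2K+2)+d_j.$$
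Telescoping, with (6) and $\tilde{\mathbb E}i_{L+T}\ge0$, yields
$$\tilde{\mathbb E}\sum_{j<L+T}(i_j-i_{j+1})_+\le(L+T)\log(2K+2)+\delta L\le\lambda L/100.$$

For nonnegative numbers $a_j$, at most $\lambda^{-1}\sum_ja_j$ indices start an interval whose average exceeds $\lambda$. To see this, cover those indices greedily from the left by disjoint such intervals. Hence, with probability at least $0.99$, we have $i_{k+t}\ge i_k-\lambda t$ for all $1\le t\le T$.

Define the probability densities $\bar f_t(e|y)=K^{-t}\sum_{z\in[K]^t}f_{k+t}(e|yz)$. On the preceding event,
$$f_k(E_k|Y_k)\le D_0^t\,\bar f_t(E_{k+t}|Y_k)\qquad(1\le t\le T).$$

*Step 2: the information is large.* Draw $U$ uniformly from $(0,f_k(E_k|Y_k))$. Given $k$, the law of $(Y_k,U,E_k)$ is
$$\tilde P(Y_k=y)\,\pi(e)\,\mathbf 1\{0<u\le f_k(e|y)\}\,du.\tag{7}$$
Thus $\tilde P(E_k\in B_k,U<M)\le Mv_0=0.01$. By the definition of $\Omega$, we have $\tilde P(E_k\in B_k)\ge1/4$. It follows that $\tilde P(U\ge M)\ge0.24$.

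*Step 3: the modes remain typical.* Let $m_j$ be the density of $E_j$ under $\tilde P$. The fixed sets $\{m_j>100\}$ have measure at most $0.01$. By (5) with $x=0.01$,
$$\tilde P\big(m_k(E_k)>100\big)\le0.02+e^{\delta L}e^{-2\delta L}\le0.03.$$

Let $P^*$ draw $(k,Y_k,U,E_k)$ as above and then generate $E_{k+1},\dots,E_{k+T}$ from $q$. By the chain rule and convexity, the relative entropy of the $\tilde P$-law of these variables from $P^*$ is at most $\mathbb E_k\sum_{t<T}d_{k+t}\le T\delta$. By Pinsker's inequality, their total variation distance is at most $0.01$.

Combining the three steps, we can fix $k$ such that the event
$$m_k(E_k)\le100,\qquad M\le U\le D_0^t\bar f_t(E_{k+t}|Y_k)\quad(1\le t\le T)\tag{8}$$
has $P^*$-probability at least $0.19$.

*Step 4: construction of the labels.* Draw a Poisson process of points $(y_j,u_j)$ with intensity $\tilde P(Y_k=y)\,du$ on $0<u<1/\min_e\pi(e)$, and number the points in random order. Let $J(e)$ be the first $j$ with $u_j\le f_k(e|y_j)$, if there is one.

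The number of such points is Poisson with mean $m_k(e)$. Given that $J(e)$ exists, the point it indexes has the conditional law of $(Y_k,U)$ given $E_k=e$ in (7).

Now take an independent stationary chain $E_0,\dots,E_T$. On the event that $J=J(E_0)$ exists, the law of $(y_J,u_J,E_0,\dots,E_T)$ has density
$$\frac{1-e^{-m_k(E_0)}}{m_k(E_0)}\ge\frac1{1+m_k(E_0)}$$
relative to $P^*$, with time shifted by $k$. So (8) holds for these variables with probability at least $0.19/101>1/600$.

Let $\Lambda_0(e)=\{J(e)\}$ if $J(e)$ exists and $u_{J(e)}\ge M$, and let it be empty otherwise. For $t\ge1$ put
$$\Lambda_t(e)=\{j:M\le u_j\le D_0^t\bar f_t(e|y_j)\}.$$
On the event (8), all the lists $\Lambda_t(E_t)$ contain $J(E_0)$. Markov's inequality gives $\pi\{e:j\in\Lambda_t(e)\}\le D_0^t/M\le v$.

Also $\mathbb E|\Lambda_t(E_t)|\le D_0^t$. Emptying every list longer than $D^t$ therefore costs probability at most $\sum_{t\ge1}2001^{-t}=1/2000$. Some realization of the Poisson process then satisfies Definition 2 with $c=1/1000$. ∎

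**Lemma 2.** *Suppose $\mathcal Q$ has no persistent labels. For every $K$ there are $C_1,a>0$ such that $\Pr[E_k\in B(Y_k)]\le C_1u^a$ for every $K$-observer, every $k$, and all sets $B(Y_k)$ of measure at most $u$.*

*Proof.* Let $F_j(Y_j)$ be the set on which the density of $E_j$ given $Y_j$ exceeds $1/v_0$. Its measure is at most $v_0$, and $F_0=\emptyset$. Let $\sigma$ be the last time $j\le k$ with $E_j\notin F_j$.

Given $Y_j$, the law of $E_j$ restricted to the complement of $F_j$ is at most $\pi/v_0$. We may thus compare with the observer continued from $Y_j$ with a fresh stationary mode. This gives
$$\Pr[\sigma=k-t,\ E_k\in B(Y_k)]\le v_0^{-1}\min\{Ce^{-\delta t},K^tu\}.$$
The first bound is Lemma 1 with $L=t+1$, and is trivial for $t=0$. The second is a union bound over the $K^t$ continuations.

Choose $a\in(0,1)$ with $e^{-\delta(1-a)}K^a<1$. Use $\min\{x,y\}\le x^{1-a}y^a$ and sum over $t$. ∎

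Lemma 2 shows that a class without persistent labels is not inferable.

For the other direction, take labels with constants $D,c$, and put $N=\lceil4D/c\rceil$. Give each label $j$ independent uniform hashes $h_0(j),\dots,h_{T-1}(j)\in[N]$. Define the decoder
$$J_t(e,y)=\min\{j\in\Lambda_t(e):h_i(j)=y_i\text{ for all }i<t\},\tag{9}$$
with value $\bot$ if the set is empty. Set $h_t(\bot)=1$.

Consider the $N$-observer with $O_t=h_t(J_t)$, where $J_t=J_t(E_t,Y_t)$. Let $\mathcal G$ be the event $J_0=\dots=J_T\ne\bot$. If the lists have a common label, that label is $J_0$. A first decoding error at time $t$ then requires another label in $\Lambda_t(E_t)$ with the same first $t$ hashes. Averaging over the hashes,
$$\Pr[\mathcal G]\ge c-\sum_{t\ge1}(D/N)^t\ge c/2.\tag{10}$$

Let $B(y)=\{e:J_T(e,y)\ne\bot\}$. On $\mathcal G$ we have $E_T\in B(Y_T)$ and $Y_T=h(J_0)$, where $h(j)$ is the string of hashes of $j$. The label $J_0$ is independent of the hashes, and each fixed label $j$ satisfies
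$$\mathbb E\,\pi\big(B(h(j))\big)\le v+(D/N)^T=:u.$$
Replace $B(y)$ by the empty set whenever its measure exceeds $4u/c$. By Markov's inequality, some choice of hashes still has $\Pr[E_T\in B(Y_T)]\ge c/4$. Since $u$ can be arbitrarily small while $N$ is fixed, $\mathcal Q$ is inferable. ∎

## 13 Proof of Theorem 2

By Theorem 1, Lemmas 1 and 2 apply. All constants below depend only on $\mathcal Q$ and $K$. We first show that an observer cannot make a long run of correct nontrivial predictions.

**Lemma 3.** *There are $C_2,\delta_2>0$ such that, for every $K$-observer and all sets $F_k(Y_k)$, the following event has probability at most $C_2e^{-\delta_2L}$: $E_k\in F_k(Y_k)$ for all $1\le k\le L$, and $\pi(F_k(Y_k))\le1/2$ for at least $L/2$ of these times.*

*Proof.* Let $\eta=\min\{\eta(v_0/K),1/2\}$. If $\pi(F)\le1/2$, call $e$ *safe for $F$* when $q(F^c|e)<\eta$. By Assumption 1(2), the safe modes have measure less than $v_0/K$.

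Let $B_k(y)$ be the union of the safe sets of $F_{k+1}(yo)$, over those $o$ with $\pi(F_{k+1}(yo))\le1/2$. Then $\pi(B_k(y))\le v_0$.

Call time $k<L$ *risky* if $\pi(F_{k+1}(Y_{k+1}))\le1/2$ and $E_k\notin B_k(Y_k)$. This is decided before $E_{k+1}$ is drawn, and at a risky time the next prediction fails with conditional probability at least $\eta$. Passing $L/4$ risky times without a failure thus has probability at most $(1-\eta)^{L/4}$.

On the event of the lemma, the only alternative is that $E_k\in B_k(Y_k)$ at least $L/4$ times. Lemma 1 bounds its probability. ∎

Next we show that remembering the initial mode would provide such a run.

**Lemma 4.** *For every $K$-observer and every $\varphi:\mathcal E\to[0,1]$, the variables $X_k=\mathbb E[\varphi(E_0)\mid Y_k,E_k]$ satisfy*
$$\mathbb E\,\mathrm{Var}(X_L\mid Y_L)\le4C_2e^{-\delta_2L}.$$

*Proof.* The pair $(Y_k,E_k)$ is a Markov chain. Hence $X_k=\mathbb E[\varphi(E_0)\mid Y_L,E_k,\dots,E_L]$, and $X_L,X_{L-1},\dots,X_0$ is a martingale.

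Fix $u\in[0,1]$. Let $\Omega^+$ be the event that $X_k>u$ for all $k\le L$, and $\Omega^-$ the event that $X_k<u$ for all $k\le L$. Stop the martingale when it first becomes at most $u$, or at $X_0$ if this never happens. The stopped value is at most $u+\mathbf 1_{\Omega^+}$. Optional stopping, and the symmetric argument, give
$$\mathbb E[(X_L-u)_+\mid Y_L]\le\Pr[\Omega^+\mid Y_L],\qquad \mathbb E[(u-X_L)_+\mid Y_L]\le\Pr[\Omega^-\mid Y_L].$$

Write $X_k=x_k(Y_k,E_k)$. The sets $F_k^+=\{e:x_k(Y_k,e)>u\}$ and $F_k^-=\{e:x_k(Y_k,e)<u\}$ are disjoint. For each value of $Y_L$, one of the two signs therefore has measure at most $1/2$ at $L/2$ or more of the times $1,\dots,L$. Use the bound for that sign, and apply Lemma 3 to each sign. This yields
$$\mathbb E\min\big\{\mathbb E[(X_L-u)_+\mid Y_L],\ \mathbb E[(u-X_L)_+\mid Y_L]\big\}\le2C_2e^{-\delta_2L}.$$

For any $X\in[0,1]$, splitting the integral at $\mathbb EX$ shows that
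$$\int_0^1\min\{\mathbb E(X-u)_+,\mathbb E(u-X)_+\}\,du=\tfrac12\mathrm{Var}X.$$
Integrating over $u$ completes the proof. ∎

We now prove (2). The error is zero for $k<L$, and the case $L=0$ is trivial. Otherwise fix a deterministic policy and condition on $H_{k-L}$. Let $f$ be the density of $\beta_{k-L}$ and let $g=g_{S_{k-L}}$.

The next $L$ steps define an observer. Write $\mathbb E'$ for its expectation when it is started from a fresh stationary mode. For $\varphi\ge0$ put
$$\bar\varphi=\mathbb E'[\varphi(E_0)\mid Y_L],\qquad \Delta(\varphi)=\mathbb E'\Big[\big|\mathbb E'[\varphi(E_0)\mid Y_L,E_L]-\bar\varphi\big|\ \Big|\ Y_L\Big].$$
The map $\Delta$ is subadditive and positively homogeneous, and $\mathbb E'\Delta(\varphi)\le2\mathbb E_\pi\varphi$. For $\varphi\le1$, Lemma 4 gives
$$\mathbb E'\Delta(\varphi)\le\zeta:=2\sqrt{C_2}\,e^{-\delta_2L/2}.$$

Let $b^\varphi$ be the posterior of $E_L$ under the prior proportional to $\varphi\pi$. By Bayes' rule, $\bar\varphi\,\|b^\varphi-b^1\|_1=\Delta(\varphi)$. The true belief is $b^f$, the window belief is $b^g$, and the true law of the observations has density $\bar f$ relative to the fresh law. Since $\bar g\ge\rho$, the conditional expected error is at most
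$$\mathbb E'\Delta(f)+\mathbb E'\big[\bar f\min\{2,\Delta(g)/\rho\}\big].$$
Splitting $f=\min(f,M)+(f-M)_+$ bounds this by $2M\zeta/\rho+4\mathbb E_\pi(f-M)_+$.

The set $\{f>M\}$ has measure at most $1/M$. By Lemma 2, the average of $\mathbb E_\pi(f-M)_+$ over $H_{k-L}$ is at most $C_1M^{-a}$. Taking $M=\zeta^{-1/2}$ proves (2) for a suitable $\tau$.

For the value bound, let $u$ be any function on windows with values in $[0,1/(1-\gamma)]$. Let $(\mathcal Bu)(w,a)$ be the expected reward plus discounted next value of $u$ in $\mathcal M^g_L$. Given $(H_j,A_j)$, the true backup and $\mathcal Bu$ average the same function of the mode, under $\beta_j$ and $b^g_{W_j}$ respectively. That function takes values in $[0,1/(1-\gamma)]$. Hence every policy satisfies
$$\big|\mathbb E[R_j+\gamma u(W_{j+1})-(\mathcal Bu)(W_j,A_j)]\big|\le\frac{\varepsilon_L}{2(1-\gamma)}.\tag{11}$$
Take $u=(\mathbf I-\gamma\mathbf P_L^\mu)^{-1}\mathbf r_L^\mu$. Under $\mu$ we have $\mathbb E(\mathcal Bu)(W_j,A_j)=\mathbb Eu(W_j)$. Multiplying by $\gamma^j$ and summing gives the claim. ∎

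## 14 Proof of Theorem 3

We prove a version that allows an inexact table.

**Lemma 5.** *Let $Q$ take values in $[0,1/(1-\gamma)]$. Put $u=\max_aQ(\cdot,a)$ and $\xi=|Q-\mathcal Bu|$. Suppose $\mathbb E\xi(W_j,A_j)\le\bar\xi$ for all policies and all $j\ge n$. Then a greedy policy of $Q$ is $\varepsilon'$-optimal from time $n$, where*
$$\varepsilon'=\frac{\varepsilon_L}{(1-\gamma)^2}+\frac{2\bar\xi}{1-\gamma}.$$

*Proof.* Let $k\ge n$. By (11), for all $j\ge k$,
$$|\mathbb E[R_j+\gamma u(W_{j+1})-Q(W_j,A_j)]|\le(1-\gamma)\varepsilon'/2.$$
We have $Q(W_j,A_j)\le u(W_j)$, with equality for greedy actions. By telescoping, any continuation from time $k$ earns at most $\mathbb Eu(W_k)+\varepsilon'/2$. The greedy continuation earns at least $\mathbb Eu(W_k)-\varepsilon'/2$. ∎

Policy iteration in the finite MDP $\mathcal M^g_L$ terminates with a greedy policy of its optimal table. For that table $\xi=0$, which proves Theorem 3. ∎

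## 15 Proof of Theorem 4

By Assumption 1(1), all large powers of $q$ are positive. With Assumption 2, the chain $(S_k,E_k)$ under uniform actions is therefore irreducible and aperiodic. Conditioning on the mode path shows that its stationary law has the form $g_s(e)\pi(e)$ with $\rho\le g_s\le1$.

In stationarity, the law of $E_k$ given $(W_k,A_k)=(w,a)$ is $b^g_w$. The probability of this pair satisfies
$$d(w,a)\ge\rho|\mathcal A|^{-L-1}Z(w)>0.\tag{12}$$
Let $Q^g$ be the optimal table of $\mathcal M^g_L$, restricted to full windows. Our choice of $L$ gives $\varepsilon_L/(1-\gamma)^2\le\varepsilon/2$.

*Part 1.* The iterate $Q_k(w,a)$ is the average of its past targets and lies in $[0,1/(1-\gamma)]$. If the table inside each target is replaced by $Q^g$, this average converges almost surely to $Q^g(w,a)$, by the ergodic theorem. Hence
$$\limsup_k\|Q_k-Q^g\|_\infty\le\gamma\limsup_k\|Q_k-Q^g\|_\infty.$$
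So $Q_k\to Q^g$, and Lemma 5 applies.

*Part 2.* Let $X_j\in[0,1]$ be a fixed function of $(W_j,A_j,S_{j+1},E_j)$, with stationary mean $\bar x$. For $j\ge L$ and $j'=j+1+L+l$ with $l\ge0$, put $t=j+1+\lceil l/2\rceil$.

Condition on all modes and on the trajectory up to time $t$. Coupling the states by Assumption 2 shows that the conditional mean of $X_{j'}$ is within $(1-\rho)^{\lfloor l/(2t_0)\rfloor}$ of a function $\psi(E_t,\dots,E_{j'})\in[0,1]$. The same holds in stationarity, so $\mathbb E\psi$ is equally close to $\bar x$. By the Markov property and Assumption 1(1), $|\mathrm{Cov}(X_j,\psi)|\le\theta^{l/2}$. Thus
$$|\mathbb E(X_j-\bar x)(X_{j'}-\bar x)|\le2(1-\rho)^{\lfloor l/(2t_0)\rfloor}+\theta^{l/2}.$$
For $n\ge2L$, the empirical mean of $X_j$ therefore has mean absolute error $O_\theta\big(\sqrt{(L+t_0/\rho)/n}\big)$.

Apply this to the indicators of all triples $(w,a,s')$, and to the reward times the indicator of each pair $(w,a)$. There are at most $2(|\mathcal S||\mathcal A|)^{L+2}$ such statistics. Let $\Sigma$ be the sum of their absolute errors.

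Multiply the empirical Bellman equation by the empirical frequency of $(w,a)$, and replace each statistic by its stationary mean. This shows that the replay table has
$$\sum_{w,a}d(w,a)\xi(w,a)\le\frac{2\Sigma}{1-\gamma}.$$
By (1) and (12), Lemma 5 holds from time $L$ with
$$\bar\xi=\frac{2|\mathcal A|^{L+1}\Sigma}{\rho(1-\gamma)}.$$
Under (4), Markov's inequality gives $2\bar\xi/(1-\gamma)\le\varepsilon/2$ with probability at least $1-\delta$. ∎

## 16 Proof of Theorem 5

By Theorem 1, $\mathcal Q$ has persistent labels. Take $D,c,N$, the random hashes and the decoder (9) from Section 12. We choose $T$ large and then $v$ sufficiently small in terms of $T$.

For each label $j$ draw independent uniform *key bits* $\kappa_0(j),\dots,\kappa_{T-1}(j)$. Also draw a uniform *password* $(x_0,\dots,x_{T-1})\in[N^T]^T$. Each realization defines one member of the family.

### 16.1 Construction

Actions are pairs $(x,y)\in[N^T]\times[N]^T$, so $|\mathcal A|=N^{2T}$. The states are:

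- a hub, which is the initial state;
- lock states $(t,o,z)$, with $0\le t\le T$, $o\in[N]$ and $z\in\{0,1\}$;
- a winning and a losing corridor, each a deterministic path of $T^3$ states that leads to the hub.

The reward is 1 in the winning corridor and 0 elsewhere. At the hub, each other state is the destination of $\lfloor|\mathcal A|/(2|\mathcal S|^2)\rfloor$ fixed actions. The remaining actions stay at the hub.

In state $(t,o,z)$, under action $(x,y)$ and mode $e$, let $J=J_t(e,y)$.

- If $t<T$, the next state is $(t+1,h_t(J),z\oplus z')$. Here $z'=\kappa_t(J)$ if $J\ne\bot$ and $x=x_t$. Otherwise $z'$ is a fair coin.
- If $t=T$ and $J\ne\bot$, the agent enters the winning corridor when $z=\bigoplus_{i<T}\kappa_i(J)$, and the losing corridor otherwise. If $J=\bot$, a fair coin decides.

The branching is at most $K=2N$, and $|\mathcal S|\le3T^3$ for large $T$. Every state leads to the hub within $|\mathcal S|$ steps, and a uniform action leaves the hub with probability at most $1/(2|\mathcal S|)$. The state at time $|\mathcal S|$ is thus the hub with probability at least $1/2$. One more step reaches any given state with probability at least $1/(4|\mathcal S|^2)$. This verifies Assumption 2.

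*Honest play* enters $(0,1,0)$ at a fixed time, uses the password, and reports the hashes seen so far as $y$. Its decoded labels are those of the observer in Section 12, so it wins on the event $\mathcal G$. Off $\mathcal G$, either $J_T=\bot$, or some bit $\kappa_t(J_T)$ was not used in $z$. In both cases it wins with probability $1/2$, on average over the keys. By (10), its average winning probability is at least $1/2+c/4$.

### 16.2 Windows Do Not Suffice

Consider honest play at the time of the final test, and let $L<T$. Let $\chi(s,a,e)\in[-1,1]$ be twice the probability of winning the test, minus one. Its mean under the true belief is at least $c/2$ on average.

Fix a window $w$ ending at level $T$, and an action $a$. The window starts at level at least 1, so $b_w$ and $Z(w)$ do not depend on the bits $\kappa_0(j)$. Conditionally on all other parameters,
$$\sum_eb_w(e)\chi(s,a,e)=\sum_j\pm(-1)^{\kappa_0(j)}\,b_w\{e:J_T(e,y)=j\}.$$
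Since $b_w\le\pi/Z(w)$, each coefficient is at most $v/Z(w)$, and the coefficients sum to at most one. The second moment is therefore at most $v/Z(w)$.

By (1), the expected absolute value of the window prediction of $\chi$ is at most $(|\mathcal S||\mathcal A|)^{T+1}\sqrt v$. For small $v$ this is at most $c/4$. Some member then has $\mathbb E\|\beta_k-b_{W_k}\|_1\ge c/4$.

### 16.3 Learning Is Hard

Run the algorithm for $n$ steps. Then test its output in an independent run that waits at the hub, enters $(0,1,0)$ at time $n$, and hands control to the output policy for one pass through the lock.

Say that a *collision* occurs if $\Lambda_t(E_k)\cap\Lambda_{t'}(E_{k'})\ne\emptyset$ for some $t,t'$, where $k,k'$ are either training times at least $T^3$ apart, or a training time and a time of the test pass. This event depends only on the modes.

Put $a_{t,j}=\pi\{e:j\in\Lambda_t(e)\}$, so that $a_{t,j}\le v$ and $\sum_ja_{t,j}\le D^T$. By Assumption 1(1), each such intersection is nonempty with probability at most
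$$\sum_j\Big(a_{t,j}a_{t',j}+\theta^{T^3}\sqrt{a_{t,j}a_{t',j}}\Big)\le D^T\big(v+\theta^{T^3}\big).$$
There are at most $(n+T+1)^2(T+1)^2=e^{O(T^2)}$ of them. A collision thus has probability $o(1)$ as $T\to\infty$.

Condition on the hashes and on mode paths without a collision, and reveal each key bit when it is first used. Training passes are separated by a corridor, so different passes use different labels. Every increment $z'$ is then a fair coin given the past. The outcome of a test is also a fair coin, unless all $T$ password symbols were entered in that pass, because otherwise one of its key bits is still unused.

We can therefore couple the experiment with one in which all increments and test outcomes are fair coins. Without a collision, the two agree until the full password is entered in a single pass. In the second experiment, the agent's view is independent of the password. It thus enters the password with probability at most $(n+1)N^{-T^2}$, which is $o(1)$ since $n\le N^{2T^2/3}$. Hence the output policy wins the test pass with average probability at most $1/2+o(1)$.

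Discounted to time $n$, a win is worth $\gamma^{T+1}(1-\gamma^{T^3})T\ge T/4$ for large $T$. All rewards after the corridor are worth at most $T\gamma^{T^3}=o(1)$. The expected loss against honest play is therefore at least $cT/20$ for large $T$.

The loss never exceeds $T$, so it exceeds $cT/40$ with probability at least $c/40$. This holds on average over the family, and hence for some member. Both parts of the theorem follow with $c_0=c/40$. ∎
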